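\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\hyp}[1]{\ensuremath{(\mathcal{H}.#1)}}
\newcommand{\ass}[1]{\ensuremath{(\mathcal{A}.#1)}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Controllability of neutral equations with fBm]
{Controllability of neutral stochastic integro-differential equations
driven by fractional Brownian motion: a counterexample and a short
proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
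A theorem of Lakhel asserts that a neutral stochastic
integro-differential equation, with Lipschitz drift, a neutral term of
Lipschitz constant less than $\frac12$ and additive fractional noise
of Hurst parameter $H\in(\frac12,1)$, is exactly controllable whenever
its linear part is. We show by a two-dimensional example that this is
false. We then obtain the conclusion from a single contraction, after
adding either of two hypotheses: that the control operator is onto, or
that the Lipschitz constants satisfy an explicit smallness condition.
When the generator is bounded, surjectivity is also necessary for the
conclusion to hold for all admissible coefficients. As in Lakhel's
paper, controls are not required to be adapted.
\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Exact controllability, neutral equations,
resolvent operators, fractional Brownian motion, weighted norms.

\smallskip
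\noindent\textbf{AMS Subject Classification:} 93B05; 60G22; 60H20.

\section{Introduction}

Fractional Brownian motion (fBm) is the standard Gaussian model of a
noise with correlated increments \cite{MV,Nu}. Delay equations in
Hilbert spaces driven by an fBm were studied in \cite{CGT}. Caraballo
and Diop \cite{CD} treated neutral equations with memory by means of
the resolvent operators of Grimmer \cite{Gr}, and Lakhel \cite{La}
took up the corresponding control system
\begin{equation}\label{eq1}
\left\{
\begin{aligned}
&dw(t)=\Big[Aw(t)+\int_0^tB(t-s)w(s)\,ds+F(t,x(t-\rho(t)))+Ju(t)\Big]dt\\
&\hspace{15mm}+\sigma(t)\,dB^H(t),\qquad 0\le t\le T,\\
&w(t)=x(t)+G(t,x(t-r(t))),\qquad 0\le t\le T,\\
&x(t)=\varphi(t),\qquad -\tau\le t\le0.
\end{aligned}
\right.
\end{equation}
The state $x$, the control $u$ and the fBm $B^H$, with
$H\in(\frac12,1)$, take values in real separable Hilbert spaces $X$,
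$U$ and $Y$. The operator $A$ generates a strongly continuous
semigroup, $B$ is a memory kernel, and the delays
$r,\rho:[0,\infty)\to[0,\tau]$ are continuous. The control operator
$J\in\LL(U,X)$ is called $H$ in \cite{La}.

The main result of that paper, \cite[Theorem 3.3]{La}, states that
\eqref{eq1} is controllable under the hypotheses \hyp1--\hyp6 recalled
in Section 3. (All our references are to the arXiv version.)
\emph{That statement is false, so it cannot be proved at full
strength.} The linear system $\dot a=b$, $\dot b=u$ is controllable.
Adding the Lipschitz drift $F(a,b)=(-b,0)$ turns it into $\dot a=0$,
$\dot b=u$, which is not. Example \ref{ex:counter} verifies all the
hypotheses for this system, with any admissible noise.

What we prove instead is Theorem \ref{th:main}: under \hyp1--\hyp6,
the system is controllable if $J$ is onto, or if the Lipschitz
constants are small enough. In the first case the Lipschitz constant
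of $F$ is arbitrary, as in \cite{La}, and that of $G$ need only be less
than $1$. When $A$ is bounded, and in particular in finite dimension,
no weaker condition on $J$ works for all admissible coefficients
(Proposition \ref{pr:sharp}). Both cases come from one contraction on
the whole time interval. The term-by-term continuity estimates that
occupy most of the argument in \cite{La} are replaced by one short
lemma.

The closest earlier result that we know is due to Boufoussi and
Mouchtabih \cite[Theorem 6]{BM}. They consider \eqref{eq1} for
$H<\frac12$ and do impose a smallness condition. Our second case is
the counterpart of their theorem for $H>\frac12$, with a less
restrictive inequality. The tools are classical. Building the control
from a right inverse and a fixed point is the method of Quinn and
Carmichael \cite{QC}, also followed in \cite{La,BM}. The exponential
weight is Bielecki's \cite{Bi}, and the comparison of a resolvent with
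its semigroup goes back to Desch, Grimmer and Schappacher \cite{DGS}.
A weighted contraction has also been used by Zhang and Li \cite{ZL} to
control Schr\"odinger equations with an arbitrary Lipschitz constant.
Their weighted linear control comes from a Carleman estimate. Ours
comes from the familiar device of multiplying a trajectory by a
function of time and absorbing the error into the control.

Section 2 contains the facts that we need about Wiener integrals and
resolvent operators. The corrected theorem and its partial converse
are proved in Section 3. Section 4 gives the counterexample and an
application.

\section{Preliminaries}

Fix $T>0$ and a complete probability space
$(\Omega,\mathcal F,\mathbb P)$. Put $\XX=L^2(\Omega,X)$, with norm
$|\xi|=(\E\|\xi\|^2)^{1/2}$. Bounded operators act on random variables
pointwise in $\omega$, with the same norm. Convolution is written
$(R*f)(t)=\int_0^tR(t-s)f(s)\,ds$.

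\subsection{Fractional Brownian motion}
Let $(e_n)$ be an orthonormal basis of $Y$, and let $Qe_n=q_ne_n$ with
$q_n\ge0$ and $\sum q_n<\infty$. The fBm with covariance $Q$ is
$B^H=\sum\sqrt{q_n}\,\beta_n^He_n$, where the $\beta^H_n$ are
independent centered Gaussian processes with covariance
$\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. Let $\LL_2^0$ be the Hilbert
space of $Q$-Hilbert--Schmidt operators from $Y$ to $X$, with
$\|\psi\|^2_{\LL_2^0}=\sum q_n\|\psi e_n\|^2$.

For a step function $\psi:[0,T]\to\LL_2^0$, the covariance gives
\begin{equation}\label{wiener}
\begin{aligned}
\Big|\int_0^T\psi\,dB^H\Big|^2
&=H(2H-1)\int_0^T\!\!\int_0^T
\langle\psi(s),\psi(t)\rangle_{\LL_2^0}\,|t-s|^{2H-2}\,ds\,dt\\
&\le 2HT^{2H-1}\int_0^T\|\psi(s)\|^2_{\LL_2^0}\,ds.
\end{aligned}
\end{equation}
Here we used $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ and
$(2H-1)\int_0^T|t-s|^{2H-2}dt\le2T^{2H-1}$. By this well-known bound
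(cf.\ \cite{CGT,Nu}), the Wiener integral extends to a bounded linear
map from $L^2([0,T],\LL_2^0)$ to $\XX$.

\subsection{Partial integro-differential equations}
We give $D(A)$ the graph norm and keep the standing assumptions of
\cite{La}.
\begin{itemize}
\item[\ass1] $A$ generates a strongly continuous semigroup
$(S(t))_{t\ge0}$ on $X$.
\item[\ass2] $B(t)\in\LL(D(A),X)$ for $t\ge0$. For each $y\in D(A)$,
the function $B(\cdot)y$ is bounded and has a bounded, uniformly
continuous derivative $B'(\cdot)y$.
\end{itemize}
By \cite[Theorem 3.7]{Gr}, the equation $v'=Av+B*v$ then has a unique
resolvent operator $(R(t))_{t\ge0}$. We use only the following
properties of it. It is a strongly continuous family in $\LL(X)$ with
$R(0)=I$. For $y\in D(A)$, the function $R(\cdot)y$ belongs to
$C([0,\infty),D(A))\cap C^1([0,\infty),X)$ and satisfies
\begin{equation}\label{res}
\frac{d}{dt}R(t)y=AR(t)y+\int_0^tB(t-s)R(s)y\,ds .
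\end{equation}

\begin{lemma}\label{le:cont}
Let $\eta\in\XX$, $f\in L^2([0,T],\XX)$ and
$\sigma\in L^2([0,T],\LL_2^0)$. Then $R(t)\eta$, $(R*f)(t)$ and
$\int_0^tR(t-s)\sigma(s)\,dB^H(s)$ are continuous functions of
$t\in[0,T]$ with values in $\XX$.
\end{lemma}

\begin{proof}
Let $E$ be $\XX$ or $\LL_2^0$. The family $R$ is bounded on $[0,T]$,
so by dominated convergence it is strongly continuous on $E$. By
dominated convergence again, for $\psi\in L^2([0,T],E)$ the map
$t\mapsto 1_{[0,t]}(\cdot)R(t-\cdot)\psi(\cdot)$ is continuous with
values in $L^2([0,T],E)$. Compose it with the Bochner integral or the
Wiener integral, both of which are bounded linear maps.
\end{proof}

The next lemma is needed in Theorem \ref{th:main} only for the case
where $J$ is onto. Its first part rests on an idea of \cite{DGS}.

\begin{lemma}\label{le:damp}
\begin{itemize}
\item[(i)] There is a bounded, boundedly invertible operator $P$ on
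$L^2([0,T],X)$ such that $R*f=S*Pf$ for all $f$.
\item[(ii)] For each $\lambda\ge0$ there is a bounded operator
$D_\lambda$ on $L^2([0,T],X)$ such that
$(R*D_\lambda f)(t)=e^{-\lambda(T-t)}(R*f)(t)$ for all $f$ and all
$t\in[0,T]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By the uniform boundedness principle, $B(t)$ and $B'(t)$ are
bounded in $\LL(D(A),X)$, uniformly in $t$. For $y\in D(A)$ put
$z(t)=\int_0^tR(s)y\,ds$. Integrating \eqref{res} gives
$Az(t)=R(t)y-y-(B*z)(t)$. Hence, with $c$ independent of $y$,
\[
\|z(t)\|_{D(A)}\le c\|y\|+c\int_0^t\|z(s)\|_{D(A)}\,ds,
\qquad 0\le t\le T,
\]
and Gronwall's lemma yields $\|z(t)\|_{D(A)}\le ce^{cT}\|y\|$.
Integration by parts gives
\[
K(t)y:=\int_0^tB(t-s)R(s)y\,ds=B(0)z(t)+(B'*z)(t).
\]
So $K$ extends by density to a strongly continuous family in $\LL(X)$,
with $k=\sup_{t\le T}\|K(t)\|<\infty$. Variation of constants in
\eqref{res} shows that $R=S+S*K$ on $D(A)$, and therefore on $X$. By
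Fubini's theorem, $R*f=S*Pf$ with $Pf=f+K*f$. The $n$th power of
$f\mapsto K*f$ has norm at most $(kT)^n/n!$, so the Neumann series
inverts $P$.

(ii) Let $\chi(t)=e^{-\lambda(T-t)}$ and $h=Pf$. By Fubini's theorem
and the semigroup law,
\[
\int_0^tS(t-s)\chi'(s)(S*h)(s)\,ds
=\int_0^t\big(\chi(t)-\chi(v)\big)S(t-v)h(v)\,dv .
\]
This says that $S*[\chi h+\chi'\,(S*h)]=\chi\,(S*h)$. In view of (i),
we can take $D_\lambda f=P^{-1}[\chi h+\chi'\,(S*h)]$.
\end{proof}

\section{Controllability Result}

Initial data belong to $C([-\tau,0],\XX)$, and controls belong to
$L^2(\Omega\times[0,T],U)$. No adaptedness is required. The same is
true in \cite{La}, where the control involves the noise on the whole
of $[0,T]$. Our negative results hold a fortiori for adapted controls.

\begin{definition}
A \emph{mild solution} of \eqref{eq1} is a function
$x\in C([-\tau,T],\XX)$ that equals $\varphi$ on $[-\tau,0]$ and
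satisfies
\begin{equation}\label{mild}
x(t)=\Psi x(t)-G(t,x(t-r(t)))+W_tu,\qquad0\le t\le T,
\end{equation}
where $W_tu=(R*Ju)(t)$ and
\begin{align*}
\Psi x(t)={}&R(t)\big[\varphi(0)+G(0,\varphi(-r(0)))\big]
+\int_0^tR(t-s)F(s,x(s-\rho(s)))\,ds\\
&+\int_0^tR(t-s)\sigma(s)\,dB^H(s).
\end{align*}
\end{definition}

\begin{definition}
The system \eqref{eq1} is \emph{controllable} on $[-\tau,T]$ if, for
each initial datum $\varphi$ and each $x_1\in X$, some control has a
mild solution with $x(T)=x_1$.
\end{definition}

The maps $F,G:[0,T]\times X\to X$ are understood to be Borel
measurable. The hypotheses of \cite{La} are as follows, for all
$t\in[0,T]$ and $x,y\in X$.
\begin{itemize}
\item[\hyp1] \ass1 and \ass2 hold, and $\|R(t)\|\le M$.
\item[\hyp2] $\|F(t,x)-F(t,y)\|\le C_1\|x-y\|$ and
$\|F(t,x)\|^2\le C_2(1+\|x\|^2)$.
\item[\hyp3] $\|G(t,x)-G(t,y)\|\le C_3\|x-y\|$ and
$\|G(t,x)\|^2\le C_4(1+\|x\|^2)$, with $C_3<\frac12$.
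\item[\hyp4] If $\xi\in C([0,T],\XX)$, then
$G(\cdot,\xi(\cdot))\in C([0,T],\XX)$.
\item[\hyp5] $\sigma\in L^2([0,T],\LL_2^0)$.
\item[\hyp6] $\|J\|\le M_b$, and $W=W_T:L^2([0,T],U)\to X$ has a linear
right inverse $W^{-1}$ with $\|W^{-1}\|\le M_w$.
\end{itemize}
In \cite{La}, $W^{-1}$ is an inverse modulo $\ker W$. This is the same
condition, because the quotient by $\ker W$ is isometric to
$(\ker W)^\perp$. Put $\kappa=MM_bM_w\sqrt T$. By the Cauchy--Schwarz
inequality, $\|W_tW^{-1}\|\le\kappa$ for $0\le t\le T$.

\begin{theorem}\label{th:main}
Assume \hyp1--\hyp6, where $C_3<\frac12$ may be weakened to $C_3<1$.
Assume in addition that
\begin{itemize}
\item[(a)] $J$ maps $U$ onto $X$, \quad or
\item[(b)] $(1+\kappa)(C_3+MC_1T)<1$.
\end{itemize}
Then \eqref{eq1} is controllable on $[-\tau,T]$, and the mild solution
corresponding to the steering control is unique.
\end{theorem}

\begin{proof}
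For $\lambda\ge0$ let $\ell=\int_0^Te^{-\lambda s}ds$. Let
$\theta=e^{-\lambda r(T)}$ if $r(T)>0$, and $\theta=0$ if $r(T)=0$. Put
\[
q=C_3+MC_1\ell+\kappa\,(MC_1\ell+C_3\theta).
\]

\emph{Step 1: the linear control.} We choose $\lambda\ge0$ and a
bounded linear operator $V:X\to L^2([0,T],U)$ such that
\begin{equation}\label{choice}
q<1,\qquad W_TV=I,\qquad
\|W_tV\|\le\kappa e^{-\lambda(T-t)}\quad(0\le t\le T).
\end{equation}
In case (b), take $\lambda=0$ and $V=W^{-1}$. In case (a), take
$\lambda$ so large that $q<1$, which is possible because $q\to C_3$ as
$\lambda\to\infty$. As a surjection between Hilbert spaces, $J$ has a
bounded linear right inverse $J^+$. Put $V=J^+D_\lambda JW^{-1}$. By
Lemma \ref{le:damp}(ii), $W_tV=e^{-\lambda(T-t)}W_tW^{-1}$, and
\eqref{choice} follows.

\emph{Step 2: the fixed point.} Fix $\varphi$ and $x_1$. The set $S_T$
of all $x\in C([-\tau,T],\XX)$ that equal $\varphi$ on $[-\tau,0]$ is
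complete for the metric
\[
d(x,y)=\sup_{0\le t\le T}e^{-\lambda t}|x(t)-y(t)|.
\]
For $x\in S_T$ define
\[
u_x=V\big[x_1+\Gamma x-\Psi x(T)\big],\qquad
\Gamma x=\begin{cases}
G(T,x(T-r(T)))&\text{if }r(T)>0,\\
G(T,x_1)&\text{if }r(T)=0.
\end{cases}
\]
Let $\Phi x$ equal $\varphi$ on $[-\tau,0]$, and let it equal the right
side of \eqref{mild} with $u=u_x$ on $[0,T]$. The two definitions agree
at $t=0$. Hence $\Phi x\in S_T$ by Lemma \ref{le:cont} and
\hyp2--\hyp5.

Let $x,y\in S_T$ and $\delta=d(x,y)$. Since
$|x(s)-y(s)|\le e^{\lambda s}\delta$ on $[-\tau,T]$, the Lipschitz
conditions give
\begin{align}
|G(t,x(t-r(t)))-G(t,y(t-r(t)))|&\le C_3\,e^{\lambda t}\delta,\label{e1}\\
|\Psi x(t)-\Psi y(t)|\le MC_1\delta\int_0^te^{\lambda s}ds
&\le MC_1\ell\,e^{\lambda t}\delta,\label{e2}
\end{align}
and $|\Gamma x-\Gamma y|\le C_3\theta e^{\lambda T}\delta$. The last two
bounds and \eqref{choice} imply
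\begin{equation}\label{e3}
|W_tu_x-W_tu_y|\le\kappa\,(MC_1\ell+C_3\theta)\,e^{\lambda t}\delta .
\end{equation}
Adding \eqref{e1}--\eqref{e3}, we get $d(\Phi x,\Phi y)\le q\delta$. So
$\Phi$ has a fixed point $x$, which is a mild solution for the control
$u_x$. If $y$ is a mild solution for the same control, then \eqref{e1}
and \eqref{e2} give $d(x,y)\le q\,d(x,y)$, so $y=x$.

Finally, since $W_TV=I$, equation \eqref{mild} at $t=T$ reads
\[
x(T)-x_1=\Gamma x-G(T,x(T-r(T))).
\]
If $r(T)>0$, the right side is zero. If $r(T)=0$, its norm is at most
$C_3|x(T)-x_1|$. In both cases $x(T)=x_1$.
\end{proof}

\begin{remark}
In our notation, the condition of \cite[Theorem 6]{BM} is
\[
4(1+\kappa^2)(C_3^2+M^2C_1^2T^2)<1.
\]
It implies (b), because $(a+b)^2\le2(a^2+b^2)$. The argument in
\cite{La} seeks to avoid such a condition by contracting on a short
interval $[-\tau,T_1]$ and iterating. However, the control depends on
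$x$ up to time $T$, so the restriction of $\Phi x$ to $[-\tau,T_1]$ is
not determined by that of $x$. This is where that argument fails.
\end{remark}

For a bounded generator, condition (a) cannot be weakened.

\begin{proposition}\label{pr:sharp}
Let $A$ be bounded, and assume \hyp1 and \hyp6. Then \eqref{eq1} is
controllable for all delays and all $F,G,\sigma$ satisfying
\hyp2--\hyp5 if and only if $J$ is onto.
\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{th:main}(a). For necessity, take
$G=0$, $\sigma=0$, $r=\rho=0$, $\varphi=0$ and
\[
F(t,y)=-Ay-\int_0^{T-t}B(s)y\,ds .
\]
Since $D(A)=X$, hypotheses \hyp2--\hyp5 hold, and \eqref{res}
integrates to $R=I+1*(AR+B*R)$ on $X$. A mild solution satisfies
$x=R*f$ with $f=Ju+F(\cdot,x(\cdot))$. Therefore $x=1*(f+Ax+B*x)$, and
by Fubini's theorem
\[
x(T)=\int_0^T\Big[f(t)+Ax(t)+\int_0^{T-t}B(s)x(t)\,ds\Big]dt
=J\int_0^Tu(t)\,dt .
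\]
Thus no point outside the range of $J$ can be reached.
\end{proof}

\section{Examples}

\begin{example}[A counterexample to {\cite[Theorem 3.3]{La}}]
\label{ex:counter}
Let $T>0$ be arbitrary. Take $X=\R^2$, $U=Y=\R$, $B=0$, $G=0$,
$r=\rho=0$, any $\sigma$ satisfying \hyp5, and
\[
A(a,b)=(b,0),\qquad Ju=(0,u),\qquad F(t,(a,b))=(-b,0).
\]
Then $R(t)=I+tA$, and \hyp1--\hyp4 hold with $M=1+T$, $C_1=C_2=1$ and
$C_3=C_4=\frac14$. Moreover
\[
Wu=\Big(\int_0^T(T-s)u(s)\,ds,\ \int_0^Tu(s)\,ds\Big),
\]
and direct integration shows that \hyp6 holds with
\[
W^{-1}(a,b)(s)=\frac{6T-12s}{T^3}\,a+\frac{6s-2T}{T^2}\,b .
\]
Take two mild solutions with the same initial datum. Let $(a(t),b(t))$
be their difference, and let $v$ be the difference of their controls.
By \eqref{mild},
\[
b(t)=\int_0^tv(s)\,ds,\qquad
a(t)=\int_0^t(t-s)v(s)\,ds-\int_0^tb(s)\,ds=0 .
\]
So the first coordinate of $x(T)$ does not depend on the control, and
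the targets $(0,0)$ and $(1,0)$ cannot both be reached. The system
satisfies \hyp1--\hyp6 and is not controllable.
\end{example}

\begin{remark}
The wording of \hyp6 in \cite{La} gives $U$ as the domain of $W$,
although the rest of that paper uses $L^2([0,T],U)$. The assertion
remains false if $W$ is required to be an isomorphism from the constant
controls onto $X$. Let $X=U=\ell^2(\mathbb N,\mathbb C)$, regarded as a
real Hilbert space. Let $J$ be the forward shift, $B=0$ and
$A=(2\pi i+J^*)/T$. The function $p(z)=(e^z-1)/(z(2\pi i+z))$ is
holomorphic and has no zeros in $|z|<2\pi$. On constant controls,
\[
W=\int_0^Te^{sA}J\,ds=Tp(J^*)J^*J=Tp(J^*),
\]
which is invertible because $\|J^*\|=1$. Since $J$ is not onto,
Proposition \ref{pr:sharp} supplies admissible coefficients for which
the system is not controllable.
\end{remark}

\begin{example}[Transport with memory]
For $t\in[0,T]$ and $\xi\in\R$, consider
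\[
\left\{
\begin{aligned}
&\partial_tw(t,\xi)=\partial_\xi w(t,\xi)
+\int_0^tb(t-s)\,\partial_\xi w(s,\xi)\,ds+f(x(t-\tau_2,\xi))\\
&\hspace{20mm}+u(t,\xi)+\big(\sigma(t)\dot B^H(t)\big)(\xi),\\
&w(t,\xi)=x(t,\xi)+g(x(t-\tau_1,\xi)),
\end{aligned}
\right.
\]
with $x=\varphi$ on $[-\tau,0]$ and $\tau_1,\tau_2\in[0,\tau]$. Suppose
that $b$ is bounded and has a bounded, uniformly continuous
derivative, and that $\sigma$ satisfies \hyp5. Suppose also that
$f,g:\R\to\R$ are Lipschitz and vanish at $0$, and that the Lipschitz
constant of $g$ is less than $1$.

This is \eqref{eq1} with $X=U=L^2(\R)$, $J=I$, $A=\partial_\xi$ on
$H^1(\R)$, $B(t)=b(t)A$, $F(t,y)=f\circ y$ and $G(t,y)=g\circ y$.
Hypotheses \hyp1--\hyp5 hold, with $C_3<1$ in place of $C_3<\frac12$.
Since $S$ is the translation group, Lemma \ref{le:damp}(i) shows that
$y\mapsto T^{-1}P^{-1}[S(\cdot-T)y]$ is a bounded right inverse of $W$.
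By Theorem \ref{th:main}(a), the system is controllable for every
$T>0$, however large the Lipschitz constant of $f$.
\end{example}

\begin{remark}
The heat equation with memory in \cite[Section 4]{La} cannot serve as
an application, because it does not satisfy \hyp6. There $S(t)$ is
compact for $t>0$. The operator $h\mapsto(S*h)(T)$ is then compact, as
the norm limit of $h\mapsto S(\varepsilon)(S*h)(T-\varepsilon)$ when
$\varepsilon\to0$. By Lemma \ref{le:damp}(i), $W$ is compact too, so it
is not onto $L^2([0,\pi])$. This is Triggiani's obstruction \cite{Tr};
see \cite{POP} for its role in the literature on integro-differential
systems. It is unrelated to the failure in Example \ref{ex:counter}.
\end{remark}

\end{document}
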